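# Which Tasks Does Gradient Descent Teach a Transformer? Polynomial Margins and C-RASP in Both Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Most theories of transformers describe which solutions exist, and say little about which ones training finds. We give upper and lower bounds on the training time of multi-layer softmax transformers. The setting is gradient descent on all weights, from a bounded initialization with zero readout, with any number of parallel copies and a worst-case input distribution. For every task, we show that training time is governed by the margin with which low-degree polynomials separate the labels. The bounds match up to a factor of $\log n$ in the exponent. For regular languages with a neutral letter we prove an exact dichotomy. Causal transformers with smooth positional encodings learn such a language in polynomial time if and only if **both the language and its reversal are definable in C-RASP**. For every other such language, the loss can stay at chance for $\exp(n^{\Omega(1)})$ steps. In particular, bounded-depth Dyck languages are learnable, while reporting the first non-blank symbol is not, although the standard expressivity theories all call it easy. No complexity conjecture is used.

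## 1 Introduction

Altabaa, Schnabel, and Tomlinson (2026) tested seven theories of transformer capability on a common suite of tasks. Predictions that a task is easy failed much more often than predictions that it is hard. The authors trace many of these failures to learning: a solution exists, but training does not reach it. They ask for a theory that treats attention as soft and content-dependent, bounds local computation, accounts for learnability, and supplies both upper and lower bounds.

This paper develops such a theory in one precise training regime. Our first theorem applies to every task. If a polynomial of low degree separates the labels with a good margin, then gradient descent from random weights learns the task on every distribution. If none does, then on some distribution gradient descent makes almost no progress, whatever the depth or positional encoding. The weights are unconstrained during training, so the lower bound holds even when the architecture can represent the task.

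Our second theorem classifies state-tracking tasks. The counting language C-RASP was the best predictor in the experiments of Altabaa et al. We show that, on regular languages with a neutral letter, learnability differs from C-RASP by exactly one condition: the language must also be in C-RASP when read from right to left. This is so even though the model reads only from left to right. Training a causal model starts from features that are close to polynomials in subsequence counts, and this class of polynomials is closed under reversal.

The main difficulty is to show that the two-way condition is exactly right. For sufficiency, we combine a left-to-right program and a right-to-left program into a single polynomial. For necessity, we show that every failure of counting forces a stretched-exponentially small margin.

## 2 A Theory of Transformer Learnability

**Polynomial margins.** Fix a finite alphabet $\Sigma$. A *task* at length $n\ge2$ is a labelling $y:X\to\{\pm1\}$ of a set $X\subseteq\Sigma^n$ of valid inputs. A *polynomial of degree at most $k$* is a real linear combination of conjunctions $\mathbf 1\{x_S=v\}$ with $|S|\le k$. Define

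$$\gamma_k(y)=\max\Big\{\min_{x\in X}y(x)P(x)\ :\ \deg P\le k,\ \ |P|\le1\text{ on }\Sigma^n\Big\}\ \ge 0 .$$

**Subsequence polynomials.** Let $\binom wv$ count the occurrences of $v$ as a subsequence of $w$. A *subsequence polynomial of degree at most $k$* is a linear combination of the functions $w\mapsto\binom wv$ with $|v|\le k$. These functions have three classical closure properties:

- Degrees add under products.
- Reversal, and substitution $w\mapsto swt$ for fixed words $s,t$, do not increase the degree.
- For a letter $a$, the *marked sum* $w\mapsto\sum_{w=xay}P(x)P'(y)$ has degree at most $\deg P+\deg P'+1$.

**C-RASP.** A C-RASP program (Yang and Chiang, 2024) builds Boolean streams from letter tests, Boolean operations, and integer linear comparisons of prefix counts $\#[j\le i:P(j)]$. It answers at the last position.

A letter $\square$ is *neutral* for a language if inserting or deleting it never changes membership. The word problem of any finite monoid has a neutral letter, the identity.

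### 2.1 Additional Related Work

**Expressivity.** Huang et al. (2025) connect C-RASP to length generalization under an idealized learner. Yang et al. (2026) characterize the regular languages in C-RASP algebraically. Proposition 10 is a version of their characterization suited to our proofs, and we claim no novelty for it.

**Learnability.** Hahn and Rofin (2024) and Kövér et al. (2026) relate sensitivity to the geometry of parameter space. Abbe et al. (2024) conjecture a criterion for weak learning. Shoshani and Shamir (2025) prove hardness of fixed parities for one-hidden-layer networks. None of these classifies tasks by transformer training time.

Our training lemmas adapt known principles. Malach et al. (2021) show that learning from an unbiased initialization requires an initial correlation. Feldman (2008) and Karchmer and Malach (2025) connect distribution-free learning to margins and random features. Our convergence argument is of the lazy-training type (Ji and Telgarsky, 2020). We add an identification of the features that transformers supply, and of the regular languages those features separate.

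**Polynomials and automata.** Our margin bound extends Beigel's (1994) doubling argument for ODD-MAX-BIT. It uses a rational analogue of the pro-$p$ closure of a subgroup (Ribes and Zalesskii, 1994; Margolis, Sapir, and Weil, 2001). Our positive result is modelled on Simon's (1975) theorem on piecewise testable languages, and follows the ideal induction of Straubing and Thérien (1988). Kontorovich, Cortes, and Mohri (2008) show that subsequence *indicators* separate exactly the piecewise testable regular languages. Counts separate more.

## 3 Methodology

### 3.1 Architectures

An architecture has a fixed depth, width $d\ge2$, number of heads, and MLP width. Position $i$ starts from the vector $E_{x_i}+p_i$. Each layer adds multi-head attention and then a two-layer GELU MLP to the residual stream. Both sublayers first apply

$$\mathrm{Norm}(u)=\frac{\Pi u}{\sqrt{\epsilon_0+\|\Pi u\|^2/d}},\qquad \epsilon_0>0,$$

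where $\Pi$ is the centering projection (LayerNorm) or the identity (RMSNorm). Queries, keys and values are affine in the normalized vector. A head returns

$$\frac{\sum_j\pi_{ij}e^{s_{ij}}v_j}{\sum_j\pi_{ij}e^{s_{ij}}},\qquad s_{ij}=\langle R_iq_i,R_jk_j\rangle, \tag{1}$$

followed by an output matrix. We write $\theta$ for the weights and $H(\theta;x)\in\mathbb R^d$ for the final vector at position $n$.

**General encodings.** The vectors $p_i$ may be trained, or fixed and bounded. The $R_i$ are fixed orthogonal matrices. The $\pi_{ij}\ge0$ are arbitrary fixed numbers with $\pi_{ii}>0$, which covers attention masks and ALiBi. In the *learned absolute* encoding, each $p_i$ is a free weight, $R_i=I$, and $\pi_{nj}=1$ for all $j$.

**Smooth causal encodings.** Here $\pi_{ij}=\mathbf 1\{j\le i\}$. The entries of $R_i$ and $p_i$ are fixed polynomials in $\cos(\omega_li)$ and $\sin(\omega_li)$, for fixed frequencies $\omega_1,\dots,\omega_r$. In addition, $p_i$ may contain a *linear* term $(i/n)p$ with a trained vector $p$. This class includes NoPE, RoPE and sinusoidal encodings.

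### 3.2 Training

We scale a model by summing the logits of $m\ge1$ parallel copies:

$$F(x)=m^{-1/2}\sum_{j=1}^m\langle\alpha_j,H(\theta_j;x)\rangle .$$

The case $m=1$ is an ordinary transformer. The readouts $\alpha_j$ start at zero. All other weights start independent and uniform on $[-B,B]$, for a fixed $B>0$.

Given a distribution $D$ on $X$, all parameters are trained by gradient descent on

$$\mathcal L=\mathbb E_D\log\big(1+e^{-y(x)F(x)}\big).$$

Chance level is $\log2$. We require *stable* training: each step size $\eta_t$ is at most $1$, and $\mathcal L_{t+1}\le\mathcal L_t-\frac{\eta_t}2\|\nabla\mathcal L_t\|^2$. This is the usual sufficient-decrease condition.

An architecture *learns* a task at cost $T=T(n,\varepsilon)$ if the following holds for some $m\le T$ and some constant step size. With probability at least $1-2^{-n}$ over the initialization, for every $D$, training is stable and reaches loss $\varepsilon$ within $T$ steps. Here $D$ may be the empirical distribution of a training set.

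Constants below may depend on $\Sigma$, $B$, the architecture and the language. They never depend on $n$, $m$, $k$ or $D$.

## 4 Results

### 4.1 Theory

**Theorem 1 (All tasks).** *Let $y$ be a task and $1\le k\le n$.*

1. *If $\gamma_k(y)>0$, every architecture with the learned absolute encoding learns $y$ at cost $\big(n^k/(\varepsilon\gamma_k(y))\big)^{O(1)}$. One layer and one head suffice.*
2. *There is a distribution $D$ with the following property. For every architecture and encoding there are $c,C>0$ such that, with $\delta=C(\gamma_k(y)+e^{-ck})$, stable training has*
$$\mathcal L_t\ge\log2-\delta\qquad\text{for all }t\le1/\delta .$$
*This holds for every $m$ and every outcome of the initialization.*

Let $\kappa=\min_{k\ge1}\big(k+\log(1/\gamma_k)\big)$. At fixed small $\varepsilon$, the best cost therefore lies between $2^{\Omega(\kappa)}$ and $n^{O(\kappa)}$, up to constant factors. In particular, a task that any fixed architecture learns at quasi-polynomial cost is learned at quasi-polynomial cost with one layer.

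For regular languages the gap closes.

**Theorem 2 (Regular languages).** *Let $L$ be a regular language with a neutral letter. The following are equivalent.*

1. *Some smooth causal architecture learns $L$ at cost $\mathrm{poly}(n,1/\varepsilon)$.*
2. *Both $L$ and its reversal are definable in C-RASP.*
3. *Some subsequence polynomial is at least $1$ on $L$ and at most $-1$ outside $L$.*

*If they fail, then for every smooth causal architecture there is $c>0$ with the following property. For all large $n$, some distribution on $\Sigma^n$ keeps the loss of stable training above $\log2-\exp(-n^c)$ for $\exp(n^c)$ steps, for every $m$ and every outcome of the initialization.*

Condition 2 is decidable by linear algebra on two automata (Appendix C.1).

### 4.2 Predictions

Appendix D applies the theorems to the suite of Altabaa et al. We add the task First, which asks whether the first non-blank letter of a word over $\{a,b,\square\}$ is $a$. Here $n$ counts input symbols. Each lower bound holds for every positional encoding.

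| Task | Cost of learning |
|---|---|
| All, Any, Majority, sparse functions of fixed arity | polynomial |
| Bounded-depth Dyck, any fixed number of bracket types | polynomial |
| Index tasks and Edge Existence, with binary addresses | at most $n^{O(\log n)}$ |
| First | $\exp(\Omega(n^{1/3}))$ |
| Fixed-hop induction; leading bit of a binary sum | $\exp(\Omega(n^{1/3}))$ |
| Unbounded Dyck | $\exp(\Omega(n^{1/3}))$ |
| Directed and undirected reachability | $\exp(n^{\Omega(1)})$ |
| Parity | $\exp(\Omega(n))$ |

First is star-free and in C-RASP, so all six expressivity theories in their comparison call it easy. Its average sensitivity is also bounded.

Their in-distribution experiments found Majority and bounded Dyck easy and unbounded Dyck-1 hard. The table has this pattern, which none of those six theories has. The comparison is only suggestive, since their experiments use particular distributions and a next-token form of Dyck. For example, they learn one-hop induction on random strings, where the relevant symbol is usually nearby. They also fail to learn Edge Existence and Index-Parity within their budget.

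## 5 Discussion

**Why both directions appear.** C-RASP can compare two counts and feed the result into another count. A transformer near its initialization supplies sums and products of counts, with a single comparison at the output. For regular languages with a neutral letter, the intermediate comparisons can be removed exactly when a program also exists in the opposite direction.

**Scope.** The lower bounds use a zero readout, bounded initial weights, analytic activations, and stable exact gradients. They do not cover Adam, escape driven by gradient noise, or curricula. The upper bounds use many parallel copies whose internal weights move little, and their exponents are not optimized.

**Positional encodings.** The positive half of Theorem 2 uses the linear term $(i/n)p$, and we do not claim it for NoPE or RoPE alone. We also do not know whether learned absolute encodings enlarge the class in Theorem 2.

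## 6 Conclusion

In the regime studied here, polynomial margins determine which tasks transformers learn. On regular languages with a neutral letter, this gives an exact criterion for smooth causal models: counting must suffice in both reading directions.

## References

- Abbe, Bengio, Lotfi, Sandon, Saremi (2024). How far can transformers reason? The globality barrier and inductive scratchpad. arXiv:2406.06467.
- Altabaa, Schnabel, Tomlinson (2026). Putting transformer theories to the test. arXiv:2610.32104.
- Beigel (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*.
- Feldman (2008). Evolvability from learning algorithms. *STOC*.
- Hahn, Rofin (2024). Why are sensitive functions hard for transformers? *ACL*.
- Huang et al. (2025). A formal framework for understanding length generalization in transformers. *ICLR*.
- Ji, Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
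- Karchmer, Malach (2025). The power of random features and the limits of distribution-free gradient descent. *ICML*.
- Kontorovich, Cortes, Mohri (2008). Kernel methods for learning languages. *Theoretical Computer Science*.
- Kövér, Butoi, Svete, Hahn, Cotterell (2026). Understanding the parameter space geometry of transformers encoding Boolean functions. arXiv:2606.08768.
- Malach, Kamath, Abbe, Srebro (2021). Quantifying the benefit of using differentiable learning over tangent kernels. arXiv:2103.01210.
- Margolis, Sapir, Weil (2001). Closed subgroups in pro-V topologies and the extension problem for inverse automata. *Int. J. Algebra Comput.*
- Minsky, Papert (1969). *Perceptrons*.
- Ribes, Zalesskii (1994). The pro-$p$ topology of a free group and algorithmic problems in semigroups. *Int. J. Algebra Comput.*
- Shoshani, Shamir (2025). Hardness of learning fixed parities with neural networks. arXiv:2501.00817.
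- Simon (1975). Piecewise testable events. *Automata Theory and Formal Languages*.
- Straubing, Thérien (1988). Partially ordered finite monoids and a theorem of I. Simon. *Journal of Algebra*.
- Yang, Chiang (2024). Counting like transformers. *COLM*.
- Yang, Veseli, Barloy, Cadilhac, Krebs, Paperman, Straubing, Hahn (2026). Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433.

## Appendix A. Lower Bounds on Training Time

Both the lower and the upper bounds are expressed through the *signal*

$$S_D(\theta)=\big\|\mathbb E_D[y(x)H(\theta;x)]\big\| .$$

### A.1 Approximation by polynomials

Rescaling a row of $\pi$ does not change (1), so we may normalize each row to sum to one.

**Lemma 1.** *For every $B'$ there are $\rho,M>0$, independent of $n$, with the following property. Start from real weights, input vectors and matrices $R_i$ with entries bounded by $B'$, and normalized $\pi$. Perturb each such entry by a complex number of modulus at most $\rho$. Perturb each row of $\pi$ by a complex vector of $\ell^1$-norm at most $\rho$. Then $H$ is holomorphic in the perturbation and $\|H\|\le M$.*

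*Proof.* We show, operation by operation, that each intermediate value is $O(1)$ at the real point and moves by $O(\rho)$.

Scores and position-wise maps are fixed real-analytic functions of boundedly many variables. (In Norm, read $\|\cdot\|^2$ as a sum of squares and take the principal root.) They are holomorphic and Lipschitz on a fixed complex neighborhood of any compact real set.

In (1), the denominator is at least $e^{-O(1)}$ at the real point. Each row of $\pi$ has $\ell^1$-norm at most $1+\rho$, so the numerator and denominator are $O(1)$ and move by $O(\rho)$. For small $\rho$, so does their ratio. The number of successive operations is fixed. ∎

**Lemma 2 (Any encoding).** *If $\|\theta\|_\infty\le B'$, each coordinate of $H(\theta;\cdot)$ is within $Ce^{-ck}$ of a polynomial of degree at most $k$, uniformly on $\Sigma^n$.*

*Proof.* Replace every $E_{x_i}$ by $zE_{x_i}$, and call the resulting coordinate $G_x(z)$. By Lemma 1, it is holomorphic and bounded by a constant $M$ on a fixed bounded convex neighborhood $U$ of $[0,1]$. Its $j$th Taylor coefficient at $0$ is a fixed form of degree $j$ in $(E_{x_1},\dots,E_{x_n})$. It is therefore a polynomial of degree at most $j$ in $x$.

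Let $\psi$ map the unit disc conformally onto $U$ with $\psi(0)=0$, and let $\psi(\tau)=1$. The $j$th Taylor coefficient of $G_x\circ\psi$ is a fixed linear combination of those of $G_x$ up to order $j$. Its modulus is at most $M$. Truncating after order $k$ and evaluating at $\tau$ gives error at most $M|\tau|^{k+1}/(1-|\tau|)$. Take real parts. ∎

**Lemma 3 (Smooth causal encodings).** *For large $n$ there are $N=n^{\Omega(1)}$ and a map $\mathrm{pad}:\Sigma^{\le N}\to\Sigma^n$ that only inserts $\square$, with the following property. If $\|\theta\|_\infty\le B'$, each coordinate of $w\mapsto H(\theta;\mathrm{pad}(w))$ is within $C2^{-k}$ of a subsequence polynomial of degree at most $k$.*

*Proof.* **Padding.** We may assume $r\ge1$. Dirichlet's theorem gives an integer $1\le Q\le\sqrt n$ with $Q\omega_l\equiv\delta_l\pmod{2\pi}$ and $|\delta_l|=O(n^{-1/(2r)})$ for all $l$. Put

$$N=\lfloor n^{1/(4r)}\rfloor,\qquad n_0=n-(N+1)Q .$$

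After a prefix of $n_0$ positions, cut the input into blocks $0,\dots,N$ of length $Q$. For $w\in\Sigma^N$, write $w_{t+1}$ at the start of block $t<N$, and write $\square$ everywhere else.

**A small parameter.** Consider position $i=n_0+tQ+s$, where $1\le s\le Q$. Its phases are $\omega_l(n_0+s)+t\delta_l$, and $i/n=(n_0+s)/n+tQ/n$. Replace $t$ by $zt$ in these expressions. Also set $\pi_{ij}=z$ whenever $j$ lies in an earlier block than $i$. Attention to the prefix and within a block is unchanged.

At $z=1$ this is the original network. At $z=0$, every block is processed as if it directly followed the prefix. For $|z|\le2$, the encodings differ from their values at $z=0$ by $o(1)$. Dividing each row of $\pi$ by its sum at $z=0$, the rows move by at most $2NQ/n_0=o(1)$ in $\ell^1$. Lemma 1 and Cauchy's estimate show that the Taylor polynomial of order $k$ has error at most $M2^{-k}$ at $z=1$.

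**The coefficients.** Fix an offset $s$ and the letter written in block $t$. We claim that the coefficient of $z^j$ in any activation at that position is a subsequence polynomial of degree at most $j$ in $w_1\cdots w_t$. The polynomial is the same for all $t$.

This holds for constants, including all prefix activations. It holds for $zt$, because $t$ is the length of the word. It is preserved by sums, products and holomorphic maps, since constant terms do not depend on $w_1\cdots w_t$.

The remaining operation is the contribution of earlier blocks to the sums in (1). This is $z$ times a sum, over $t'<t$, of holomorphic functions of activations in blocks $t$ and $t'$. Expanding in $z$ gives polynomials in $w_1\cdots w_t$ multiplied by marked sums of polynomials in $w_1\cdots w_{t'}$. A marked sum adds one to the degree, and the factor $z$ adds one to the order. The claim follows. Block $N$ is blank, so the lemma holds on $\Sigma^N$.

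For shorter words, first replace $w$ by $w\square^{N-|w|}$. This does not increase degrees, because

$$\binom{w\square^{N-|w|}}v=\sum_{v=v'\square^j}\binom w{v'}\binom{N-|w|}j .\qquad∎$$

### A.2 Small signal prevents learning

**Lemma 4.** *Suppose $S_D(\theta)\le\delta$ whenever $\|\theta\|_\infty\le B+3$. Then stable training has $\mathcal L_t\ge\log2-\delta/2$ for all $t\le1/\delta$.*

*Proof.* Let $\Delta_t$ be the Euclidean distance of the full parameter vector from its initial value. Stability and Cauchy–Schwarz give

$$\Delta_t^2\le t\sum_{s<t}\eta_s^2\|\nabla\mathcal L_s\|^2\le2t(\log2-\mathcal L_t).$$

Stability also bounds the length of each step by $\sqrt{2\log2}<2$. If $\Delta_t\le3$, the inequality $\log(1+e^{-z})\ge\log2-z/2$ gives

$$\log2-\mathcal L_t\le\tfrac12\mathbb E_D[yF]\le\tfrac12\delta\, m^{-1/2}\sum_j\|\alpha_j\|\le\tfrac12\delta\Delta_t .$$

Thus $\Delta_{t-1}\le1$ implies $\Delta_t\le3$, and then $\Delta_t\le t\delta$. By induction, $\Delta_t\le1$ for $t\le1/\delta$. The last display gives the result. ∎

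**Proof of Theorem 1(2).** By the minimax theorem, some distribution $D$ on $X$ satisfies

$$|\mathbb E_D[yP]|\le\gamma_k(y)\max_{\Sigma^n}|P|\qquad\text{whenever }\deg P\le k.$$

The polynomials in Lemma 2 are bounded by a constant. Hence $S_D(\theta)\le C(\gamma_k+e^{-ck})$ for $\|\theta\|_\infty\le B+3$. Apply Lemma 4. ∎

## Appendix B. Upper Bounds on Training Time

### B.1 Signal on every distribution suffices

Write $\mathbb E_\theta$ for expectation over the initialization of one copy.

**Lemma 5.** *If $\mathbb E_\theta S_D(\theta)\ge s$ for every $D$, where $0<s\le1$, then the architecture learns the task at cost $\mathrm{poly}(n,1/s,1/\varepsilon)$.*

*Proof.* **A good readout.** By the minimax theorem, there is a measurable map $\psi$ into the unit ball of $\mathbb R^d$ with

$$y(x)\,\mathbb E_\theta\langle\psi(\theta),H(\theta;x)\rangle\ge s/2\qquad\text{for all }x\in X.$$

Take $m\ge Cn/s^2$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$, the average over the initial copies is at least $s/4$ for all $x$.

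Set $K=4(1+\log(2/\varepsilon))/s$ and $\alpha_j^*=K\psi(\theta_j^0)/\sqrt m$. Then $\|\alpha^*\|\le K$. With readout $\alpha^*$ and the initial weights, $yF\ge1+\log(2/\varepsilon)$ on $X$.

**Stability.** By Lemma 1 and Cauchy's estimate, $H$ and its first two derivatives in Euclidean unit directions are $O(1)$ when $\|\theta\|_\infty\le B+1$. So $\mathcal L$ is $\beta$-smooth, for a constant $\beta\ge1$, on the convex region

$$\|\alpha\|\le\sqrt m,\qquad\|\theta_j\|_\infty\le B+1\ \text{ for all }j.$$

Use step size $\eta=1/\beta$ for $T=\lceil K^2/(\eta\varepsilon)\rceil$ steps. The gradient bounds give, inductively,

$$\|\alpha_j^t\|\le Ct/\sqrt m,\qquad\|\theta_j^t-\theta_j^0\|\le Ct^2/m .$$

If also $m\ge C'KT^2$, the iterates stay in the region, so training is stable. Moreover, the output with readout $\alpha^*$ changes by at most $1$. Hence $\mathcal L(\alpha^*,\theta^t)\le\varepsilon/2$ throughout.

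**Convergence.** Convexity in $\alpha$, followed by stability, gives

$$\begin{aligned}\|\alpha^{t+1}-\alpha^*\|^2&\le\|\alpha^t-\alpha^*\|^2-2\eta(\mathcal L_t-\varepsilon/2)+\eta^2\|\nabla\mathcal L_t\|^2\\&\le\|\alpha^t-\alpha^*\|^2-2\eta(\mathcal L_{t+1}-\varepsilon/2).\end{aligned}$$

Sum over $t$. Since the loss decreases, $\mathcal L_T\le\varepsilon/2+K^2/(2\eta T)\le\varepsilon$. ∎

### B.2 From special weights to random weights

**Lemma 6.** *Fix an integer $J$, $B'\ge B$ and $\rho>0$. Let $U$ be the open complex $\rho$-neighborhood of $[-B',B']$, and $U'$ its closed $\rho/2$-neighborhood. There are $c,C>0$ such that every holomorphic $G$ on $U^J$ with $|G|\le1$ satisfies*

$$\sup_{(U')^J}|G|\le C\big(\mathbb E|G|\big)^c,$$

*where the expectation is uniform on $[-B,B]^J$.*

*Proof.* For one variable, the two-constants theorem gives $\sup_{U'}|G|\le(\sup_{[-B,B]}|G|)^{c_0}$ with a fixed $c_0>0$. Applying it to each variable in turn gives exponent $c_0^J$. By Cauchy's estimate, $G$ is $O(1)$-Lipschitz on $[-B,B]^J$. Thus $\mathbb E|G|\ge c_1(\sup_{[-B,B]^J}|G|)^{J+1}$. ∎

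Together with Cauchy's estimate, this lets us bound the signal at random weights from below by a Taylor coefficient at weights of our choice.

**Proposition 7 (Learned absolute encoding).** *For every $D$ and every conjunction on $\ell\ge1$ positions,*

$$\big|\mathbb E_D[y\,\mathbf 1\{x_S=v\}]\big|\le(Cn)^\ell\big(\mathbb E_\theta S_D(\theta)\big)^c .$$

*Proof.* **Test functions.** Choose a unit vector $\xi$ with $\Pi\xi=\xi$, and distinct reals $b_\sigma$. Put

$$g(\sigma,p)=\langle\xi,\mathrm{Norm}(b_\sigma\xi+p)\rangle .$$

On the line $p=s\xi$, these functions are distinct translates of $s/\sqrt{\epsilon_0+s^2/d}$. The derivative of this function is integrable with nonzero integral. Taking Fourier transforms shows that the translates of the derivative are linearly independent.

So $1$ and the functions $g(\sigma,\cdot)$ are linearly independent. By analyticity they remain so on $[-B,B]^d$. Hence there are bounded functions $\chi_\sigma$ such that, for uniform $p$,

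$$\mathbb E\chi_\sigma(p)=0,\qquad\mathbb E[\chi_\sigma(p)g(\sigma',p)]=\mathbf 1\{\sigma=\sigma'\}.$$

Write $\theta=(\vartheta,p_1,\dots,p_n)$, where $\vartheta$ has fixed dimension. Define

$$G(\vartheta)=\mathbb E_{p_1,\dots,p_n}\Big[\prod_{i\in S}\chi_{v_i}(p_i)\ \mathbb E_D\big[y\langle\xi,H(\theta;x)\rangle\big]\Big].$$

By Lemma 1, $G$ is holomorphic and bounded by $C^\ell$ near any fixed real box. Also $\mathbb E_\vartheta|G|\le C^\ell\,\mathbb E_\theta S_D$.

**Special weights.** Define a line $\vartheta(t)$ as follows. Set $E_\sigma=b_\sigma\xi$, and switch off everything except one head in the first layer. Give this head a constant query, scores $tg_i$ and values $tg_i$, where $g_i=g(x_i,p_i)$. Write its output along $\xi$. Up to a term independent of $t$,

$$\langle\xi,H\rangle=t\,\frac{d}{dt}\log\sum_{i=1}^ne^{tg_i}.$$

The coefficient of $t^\ell$ is homogeneous of degree $\ell$ in $g_1,\dots,g_n$. The monomial $\prod_{i\in S}g_i$ has coefficient $(-1)^{\ell-1}\ell!/n^\ell$. Every other monomial omits some $i\in S$, and is removed by the mean-zero factor $\chi_{v_i}(p_i)$. So

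$$[t^\ell]\,G(\vartheta(t))=(-1)^{\ell-1}\frac{\ell!}{n^\ell}\,\mathbb E_D[y\,\mathbf 1\{x_S=v\}].$$

Apply Cauchy's estimate on a circle of fixed radius, and Lemma 6 to $G/C^\ell$. ∎

**Proof of Theorem 1(1).** Let $P$ attain $\gamma_k$, and fix a base letter. Expand $P$ in conjunctions that do not use this letter. There are at most $(n|\Sigma|)^k$ terms. By Möbius inversion, each coefficient has modulus at most $2^k$.

For every $D$, some conjunction therefore has correlation at least $\gamma_k/(2n|\Sigma|)^k$ in absolute value. If it is empty, replace it using $1=\sum_\sigma\mathbf 1\{x_1=\sigma\}$. Proposition 7 gives $\mathbb E_\theta S_D\ge(\gamma_k/n^k)^{O(1)}$. Apply Lemma 5. ∎

**Proposition 8 (Linear encoding).** *Suppose a fixed subsequence polynomial $P$ satisfies $yP\ge1$ at all lengths. Then a sufficiently large causal architecture with $p_i=(i/n)p$ learns $y$ at polynomial cost.*

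*Proof.* For a nonempty word $v=v_1\cdots v_\ell$, let

$$W_v(x)=\sum_{i_1\le\dots\le i_\ell}\ \prod_j\mathbf 1\{x_{i_j}=v_j\}.$$

This is $\binom xv$ plus a combination of shorter counts. Also $1=n^{-1}\sum_\sigma W_\sigma$. So for every $D$, some $v$ in a fixed finite set has $|\mathbb E_D[yW_v]|\ge c$.

Let $\mathrm{avg}$ denote prefix averaging, $\mathrm{pos}(i)=i/n$, and $Q_\sigma(i)=\mathbf 1\{x_i=\sigma\}$. Define

$$A_1=\mathrm{pos}\cdot\mathrm{avg}(Q_{v_1}),\qquad A_j=\mathrm{pos}\cdot\mathrm{avg}(Q_{v_j}\cdot A_{j-1}).$$

Then $A_\ell(n)=n^{-\ell}W_v(x)$. We realize this formula as a Taylor coefficient.

Give the nodes $\nu$ of the formula tree orthonormal directions $\xi_\nu$ in the range of $\Pi$. Give each leaf its own variable $z_\nu$. Let $E_\sigma$ be the sum of $z_\nu\xi_\nu$ over leaves labelled $Q_\sigma$. Let $p$ be the corresponding sum over leaves labelled $\mathrm{pos}$.

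Compute modulo all squares $z_\nu^2$, using one layer per internal node. We maintain that the coordinate of each processed node equals its value, times a nonzero constant, times the product of the variables below it. Every such coordinate has square zero, so Norm acts as multiplication by $\epsilon_0^{-1/2}$. A head with zero queries implements $\mathrm{avg}$. Three MLP units implement a product, because $s^2=s'^2=0$ implies

$$\mathrm{GELU}(s+s')-\mathrm{GELU}(s)-\mathrm{GELU}(s')=\sqrt{2/\pi}\;ss' .$$

The coefficient of $\prod z_\nu$ in the root coordinate of $\mathbb E_D[yH]$ thus has modulus $\Omega(n^{-\ell})$. The number of weights is fixed. Lemma 1, Cauchy's estimate and Lemma 6 give $\mathbb E_\theta S_D\ge n^{-O(1)}$. Apply Lemma 5. ∎

## Appendix C. The Classification of Regular Languages

In this appendix, "polynomial" applied to words means subsequence polynomial.

### C.1 Tracking a state by counting

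Let $\mathcal C$ be a strongly connected component of a minimal DFA. An edge or path is *internal* if it stays in $\mathcal C$. A *loop at $q$* is a word $w$ with $qw=q$.

Given an equivalence relation on $\mathcal C$, color each internal edge $p\xrightarrow{a}pa$ by the pair (class of $p$, $a$). A *potential* is a function $\phi:\mathcal C\to\mathbb Q$ whose increment along an internal edge depends only on its color.

Start with one class. Repeatedly split the classes according to the values of all potentials, until nothing changes. Call the DFA *trackable* if this ends with singletons in every component. Each round is a linear-algebra computation. By induction on the rounds, the color of an edge determines the class of its target.

If the DFA is not trackable, some final class contains distinct states $q,q'$. The final coloring then has the following property.

$(*)$ *If rational weights on colors sum to zero on every loop at $q$, they are the increments of a function of the class.*

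Indeed, by strong connectivity, the weight of an internal path from $q$ then depends only on its endpoint. This defines a potential, and potentials no longer split any class.

**Lemma 9.** *In a trackable DFA, for states $p,q$ in one component, there is a rational polynomial $T_{p,q}$ that equals $\mathbf 1\{pw=q\}$ on all internal paths $w$ from $p$.*

*Proof.* Suppose the indicators of the class of $pw$ in one round are polynomials on these paths. For a potential $\phi$, the difference $\phi(pw)-\phi(p)$ is a linear combination of marked sums of those indicators. It is therefore a polynomial on these paths, and takes finitely many values there. Interpolation and multiplication give the class indicators for the next round. ∎

**Proposition 10.** *A regular language with a neutral letter is in C-RASP if and only if its minimal DFA is trackable.*

*Proof.* **Construction.** We define the state before each position, treating components in topological order. Counts over $j<i$ are available, by subtracting the contribution of position $i$ by cases.

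The streams for earlier components determine whether, where, and at which state the run entered $\mathcal C$. Summing potential increments after entry, one refinement round at a time, defines a candidate state. It is correct while the run stays in $\mathcal C$. The run has left $\mathcal C$ exactly when, at some earlier position after entry, the candidate state and the letter formed an exit edge. All these tests are in C-RASP.

**Impossibility.** Suppose $q\ne q'$ share a final class, and fix a program. List its comparisons in dependency order, as sign tests on integer counters $V_1,V_2,\dots$. The increment of $V_l$ at a position is determined by the letter and the earlier comparisons there. Let $\Delta\ge1$ bound all increments, and let the word $s$ lead to $q$.

We claim that for all $l$ and $N\ge1$ there is a loop $w$ at $q$ such that, after $sw$, each of $V_1,\dots,V_l$ is of one of two kinds:

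- *frozen*: its absolute value exceeds $\Delta N$;
- *tame*: along internal continuations of length at most $N$, its value is a function of the current class.

Apply the claim for $l-1$ with horizon $N'=N+2|\mathcal C|(2\Delta N+1)$. Within that horizon, the increment of $V_l$ is a weight on colors. If it vanishes on all loops at $q$, then $V_l$ is tame by $(*)$. Otherwise some loop of length at most $2|\mathcal C|$ has nonzero weight. Appending at most $2\Delta N+1$ copies makes $V_l$ frozen. The earlier counters remain frozen or tame for horizon $N$. This proves the claim.

Let $u$ lead from $q$ to $q'$, and let $t$ distinguish these states. Appending $\square$, we may take $t$ nonempty. Apply the claim to all counters with $N=|u|+|t|$. Tame counters agree after $sw$ and $swu$, and frozen counters keep their signs. By induction over positions and comparisons, the program behaves identically while reading $t$ in the two cases. It cannot distinguish $swt$ from $swut$. ∎

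### C.2 Failure of counting forces a small margin

We use a standard consequence of Markov's inequality. If a univariate polynomial $g$ has degree at most $k$, and $T\ge2k^2$ is an integer, then

$$|g(1)-g(0)|\le\frac{4k^2}{T}\max_{j\in\{0,\dots,T\}}|g(j)| . \tag{2}$$

To see this, let $A=\max_{[0,T]}|g|$. Markov's inequality gives $|g'|\le2k^2A/T$. So $A$ exceeds the maximum at the integers by at most $A/2$.

**Proposition 11.** *Suppose the minimal DFA of $L$ is not trackable. Let $P$ have degree at most $k\ge1$, with $0<\gamma\le yP\le1$ on $\Sigma^{\le N}$, where $y$ is the labelling given by $L$. Then $\gamma\le C2^{-cN/k^3}$.*

*Proof.* Take $q,q',s,u,t$ as in the preceding proof. We first show that, for any polynomial $g$ of degree at most $k$,

$$|g|\le2\text{ on all loops at }q\text{ of length at most }C_1k^3\quad\Longrightarrow\quad|g(u)-g(\epsilon)|<1, \tag{3}$$

where $\epsilon$ is the empty word.

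**The quotient graph.** Form the graph whose vertices are the final classes and whose edges are the colors. Its fundamental group $K$ at the class of $q$ is free, with a basis $b_1,\dots,b_r$. Loops at $q$ define elements of $K$. So does $u$, since $q'$ lies in the class of $q$.

Every homomorphism $K\to\mathbb Q$ comes from weights on colors. By $(*)$, it is zero if it vanishes on loops at $q$. We can therefore choose loops $\ell_1,\dots,\ell_r$ at $q$ that form a basis of $K^{\mathrm{ab}}\otimes\mathbb Q$.

**Power series.** Consider the Magnus map $a\mapsto1+X_a$ from the free group on $\Sigma$ to noncommutative power series. It sends a word $w$ to $\sum_v\binom wvX_v$. Thus $g$ is given by a linear functional that vanishes in orders above $k$.

Let $\mu$ be the Magnus map of $K$, so that $\mu(b_j)=1+Y_j$. Reading edge labels maps $K$ to the free group on $\Sigma$. This induces a substitution of series without constant term for the $Y_j$. Pulling back the functional gives $\lambda$, vanishing in orders above $k$, with

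$$g(w)=\lambda(\mu(w))$$

for $w=u$ and for all loops $w$ at $q$.

Put $G_i=\mu(\ell_i)-1$. In vector notation, $G=AY+R(Y)$. Here $A$ is invertible by the choice of loops, and $R$ has order at least two. So $Y\mapsto G$ is an invertible formal substitution. We claim that

$$\mu(u)=1+\sum_{j\ge1}\ \sum_{I\in[r]^j}c_I\,G_{I_1}\cdots G_{I_j},\qquad\sum_{I\in[r]^j}|c_I|\le C_0^j \tag{4}$$

for a constant $C_0\ge1$.

For the bound, note that $R$ and $\mu(u)$ converge absolutely at radius $1/2$. They come from finite products of the series $(1+Y_j)^{\pm1}$. Give series in new variables $W$ the Banach algebra norm $\sum_I|c_I|\rho^{|I|}$. For small $\rho$, the map $Y\mapsto A^{-1}(W-R(Y))$ is a contraction on a ball of radius $O(\rho)$ of series without constant term. Its fixed point is the inverse substitution. Substituting it into $\mu(u)$ gives a series of finite norm, which proves (4).

**Small differences.** For $1\le j\le k$, consider

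$$(t_1,\dots,t_j)\mapsto g\big(\ell_{I_1}^{t_1}\cdots\ell_{I_j}^{t_j}\big)=\lambda\big((1+G_{I_1})^{t_1}\cdots(1+G_{I_j})^{t_j}\big).$$

It has degree at most $k$ in each variable. Its mixed forward difference at zero is $\lambda(G_{I_1}\cdots G_{I_j})$.

Take $T=\lceil16C_0k^2\rceil$. For suitable $C_1$, the hypothesis of (3) bounds this function by $2$ on $\{0,\dots,T\}^j$. Applying (2) in each variable bounds the mixed difference by $2(4C_0)^{-j}$. By (4),

$$|g(u)-g(\epsilon)|\le2\sum_{j\ge1}4^{-j}<1 .$$

This proves (3).

**Doubling.** Let $w$ be a loop at $q$ with $|swut|\le N$. Define $g(z)=P(swzt)/P(swt)$. Then $g(\epsilon)=1$ and $g(u)<0$. By (3), some loop $z$ of length at most $C_1k^3$ has $|P(swzt)|>2|P(swt)|$.

Start with $w=\epsilon$, and repeatedly replace $w$ by $wz$. There is room for $N/(C_1k^3)-O(1)$ repetitions. The value $|P|$ starts at $\gamma$ or more and never exceeds $1$. ∎

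### C.3 Counting in both directions gives one polynomial

Call a language *closed* if it is the zero set of a rational polynomial, and *open* if its complement is closed. A Boolean combination of open languages is *constructible*.

Products and sums of squares show that closed languages, and hence open ones, are stable under finite unions and intersections. If $O,O'$ are open, then so is $OaO'$: take the marked sum of the squares of their polynomials.

**Proposition 12.** *If the minimal DFAs of $L$ and its reversal are trackable, then some polynomial is at least $1$ on $L$ and at most $-1$ outside $L$.*

*Proof.* Let $h:\Sigma^*\to M$ be the syntactic morphism. We use Green's relations $\mathcal R,\mathcal L,\mathcal J$ and two standard facts about finite monoids:

- If $st\,\mathcal J\,s$, then $st\,\mathcal R\,s$, and symmetrically for $\mathcal L$.
- If $e$ is an idempotent in the minimal ideal of a finite monoid $S$, then $eSe$ is a group with identity $e$.

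We show that every fiber of $h$ is constructible.

**Step 1: Tracking inside the monoid.** For $s\in M$, let

$$Z_s=\{w:s\,h(w)\,\mathcal R\,s\}.$$

This language contains the prefixes of its words. View $M$ as the transition monoid of the DFA. A word in $Z_s$ is an internal path from $qs$ for every state $q$. So for $s'\,\mathcal R\,s$, the polynomial $T_{s,s'}=\prod_qT_{qs,qs'}$ equals $\mathbf 1\{s\,h(w)=s'\}$ on $Z_s$.

The language $Z_s$ is closed. It is the zero set of

$$\sum_{a}\ \sum_{w=xay}\ \sum_{s'}T_{s,s'}(x)^2,$$

where $s'$ ranges over the elements of the $\mathcal R$-class of $s$ that $a$ sends out of the class. All terms vanish on $Z_s$. For any other word, the first exit contributes $1$.

We also have

$$f^2=f\ \text{ and }\ sf\,\mathcal R\,s\quad\Longrightarrow\quad sf=s. \tag{5}$$

Indeed, if $h(w)=f$, then $T_{s,sf}(w^j)$ is a polynomial in $j$ that equals $1$ for all $j\ge1$. It therefore equals $1$ at $j=0$.

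Applying this to the reversal gives the mirror statements. In particular, $Z'_s=\{w:h(w)s\,\mathcal L\,s\}$ is closed and contains the suffixes of its words. On it, polynomials $T'_{s,s'}$ give the indicators of $h(w)s=s'$.

**Step 2: The induction.** Fix $m\in M$. Call $w$ *high* if $h(w)>_{\mathcal J}m$. Assume inductively that $h^{-1}(s)$ is constructible for all $s>_{\mathcal J}m$.

Choose an idempotent $e$ in the minimal ideal of the monoid $\{s:sm=m\}$. Choose $f$ likewise in $\{s:ms=m\}$. Put $Z=Z_e$ and $Z'=Z'_f$. If $h(xy)=m$, then

$$y\text{ not high}\Rightarrow x\in Z,\qquad x\text{ not high}\Rightarrow y\in Z'. \tag{6}$$

For the first implication, $h(y)\,\mathcal J\,m$ gives $sm=h(y)$ for some $s$. Then $h(x)s$ fixes $m$ on the left. So $e\,h(x)\,s\,e$ lies in a group with identity $e$, which gives $e\,h(x)\,\mathcal R\,e$. The second implication is symmetric.

Let $O_a=\{x:xa\notin Z\}$ and $O'_a=\{y:ay\notin Z'\}$. These languages are open, and

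$$\Sigma^*\setminus ZZ'=\bigcup_aO_a\,a\,O'_a . \tag{7}$$

If a word is outside $ZZ'$, mark the letter after its longest prefix in $Z$. Conversely, in a word of $ZZ'$, any marked letter lies in the $Z$-part or the $Z'$-part. By (7), $ZZ'$ is closed. We treat its complement and $ZZ'$ separately.

**Step 3: Words outside $ZZ'$.** Choose a finite family $\mathcal O$ of open languages, closed under intersection. Let it contain $\Sigma^*$, all $O_a$ and $O'_a$, and enough sets to express each high fiber as a Boolean combination. Write $[x]$ for the smallest member containing $x$.

Suppose $h(u)=m$ and $u\notin ZZ'$. Suppose $v$ belongs to exactly the same sets $OaO'$, with $O,O'\in\mathcal O$, as $u$. By (7), $v\notin ZZ'$. We show that $h(v)=m$.

Among factorizations $u=xay$ with $x\in O_a$ and $y\in O'_a$, choose one with $([x],[y])$ minimal under componentwise inclusion. Transfer it to $v$ and back. This gives $v=x'ay'$ and $u=x''ay''$ with

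$$[x'']\subseteq[x']\subseteq[x]\subseteq O_a,\qquad[y'']\subseteq[y']\subseteq[y]\subseteq O'_a .$$

Minimality forces $[x']=[x]$ and $[y']=[y]$. By (6), both $x$ and $y$ are high. Hence $h(x')=h(x)$ and $h(y')=h(y)$, so $h(v)=m$.

Thus $h^{-1}(m)\setminus ZZ'$ is a Boolean combination of finitely many open sets $OaO'$.

**Step 4: Words inside $ZZ'$.** A word $w$ has $h(w)=m$ exactly when it is not high and $e\,h(w)f=m$. For the nontrivial direction, $h(w)$, $h(w)f$ and $e\,h(w)f$ are then $\mathcal J$-equivalent. By (5) and its mirror image, they are equal.

It remains to find a polynomial equal to $\mathbf 1\{e\,h(w)f=m\}$ on $ZZ'$. Define

$$c(x,y)=\sum_{s\mathcal Re,\ \ s'\mathcal Lf,\ \ ss'=m}T_{e,s}(x)\,T'_{f,s'}(y).$$

On $Z\times Z'$, this equals $\mathbf 1\{e\,h(xy)f=m\}$. We must evaluate it without knowing where to split $w$.

For each letter $a$, put $d_a(x,y)=c(xa,y)-c(x,ay)$. This vanishes whenever both $xa\in Z$ and $ay\in Z'$. It is a finite sum $\sum_jP_j(x)P'_j(y)$ of products of rational polynomials.

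After a change of basis, some of the $P_j$ vanish on $\{x:xa\in Z\}$, and the others are linearly independent on that set. The partners $P'_j$ of the latter must vanish on $\{y:ay\in Z'\}$. Let $d_a^+$ be the sum of these latter terms. Then

$$d_a^+(x,y)=d_a(x,y)\ \text{ if }xa\in Z,\qquad d_a^+(x,y)=0\ \text{ if }ay\in Z'.$$

Consider the polynomial

$$\Phi(w)=c(\epsilon,w)+\sum_a\sum_{w=xay}d_a^+(x,y).$$

Let $w=w_1w_2$ with $w_1\in Z$ and $w_2\in Z'$. Terms whose marked letter lies in $w_2$ vanish. The other terms telescope, so $\Phi(w)=c(w_1,w_2)$. This is the required polynomial. Hence $h^{-1}(m)\cap ZZ'$ is constructible, and the induction is complete.

**Step 5: One sign test.** We have shown that $L$ is constructible. So there are polynomials $P_1,\dots,P_r$ with integer coefficients such that the label of $w$ is a function $\chi(S_w)\in\{\pm1\}$ of $S_w=\{j:P_j(w)\ne0\}$. Put $\Lambda=2^{r+1}$ and

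$$P=2\sum_{S\subseteq[r]}\chi(S)\,\Lambda^{|S|}\prod_{j\in S}P_j^2 .$$

At $w$, terms with $S\not\subseteq S_w$ vanish. Each term with $S\subsetneq S_w$ has at most $1/\Lambda$ times the magnitude of the term for $S_w$. Therefore $\chi(S_w)P(w)\ge1$. ∎

### C.4 Proof of Theorem 2

Propositions 10 and 12 give $2\Rightarrow3$. Proposition 8 gives $3\Rightarrow1$.

Suppose condition 2 fails. By Proposition 10, the minimal DFA of $L$ or of its reversal is not trackable. Take $N$ from Lemma 3 and $k=\lfloor N^{1/4}\rfloor$. Reversal preserves subsequence polynomials. So in either case, Proposition 11 bounds the margin of degree-$k$ subsequence polynomials for $L$ on $\Sigma^{\le N}$ by $2^{-\Omega(k)}$.

By the minimax theorem, some distribution on $\Sigma^{\le N}$ satisfies $|\mathbb E[yP]|\le2^{-\Omega(k)}\max_{\Sigma^{\le N}}|P|$ for all such $P$. Let $D$ be its image under $\mathrm{pad}$, which preserves labels. Lemma 3 gives $S_D(\theta)\le2^{-\Omega(k)}$ whenever $\|\theta\|_\infty\le B+3$. Since $k=n^{\Omega(1)}$, Lemma 4 gives the stated lower bound. In particular, condition 1 fails. ∎

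## Appendix D. Supporting Theory–Task Results

**Upper bounds.** All, Any and Majority have degree one and margin $\Omega(1/n)$. A function of $k$ fixed positions has $\gamma_k=1$.

With binary addresses, Index tasks of fixed arity have decision trees of depth $O(\log n)$. For Edge Existence, count the listed edges that equal the query, subtract $1/2$, and divide by $n$. This has degree $O(\log n)$ and margin $1/(2n)$. Theorem 1 applies in each of these cases.

Altabaa et al. give a C-RASP program for bounded-depth Dyck with any fixed number of bracket types. The program ignores an added neutral letter. Reversal merely exchanges opening and closing brackets, so Theorem 2 applies.

**Parity.** Under the uniform distribution, Parity is orthogonal to all polynomials of degree below $n$. So $\gamma_{n-1}=0$.

**First.** This is Beigel's argument. Start with the blank word, and process blocks of $9k^2$ positions from right to left. In a fresh block, use the letter $a$ if the current label is negative and $b$ if it is positive. Writing this letter on any nonempty subset of the block flips the label.

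Let $P$ have degree at most $k$ and the correct signs. Its average over subsets of size $j$ is a polynomial of degree at most $k$ in $j$ (Minsky and Papert, 1969). By (2), some subset more than doubles $|P|$. Hence $\gamma_k\le2^{-\lfloor n/(9k^2)\rfloor}$. Take $k=\lfloor n^{1/3}\rfloor$ in Theorem 1. The same bound holds for the last non-blank letter.

**Reductions.** If every symbol of a new instance depends on at most $j$ old symbols, substitution multiplies degrees by at most $j$ and preserves margins.

- *Addition.* Encode $a,b,\square$ by the operand bits $(1,1),(0,0),(0,1)$, most significant first. The leading bit of the sum is First.
- *Induction.* For $j$ hops and an alphabet of size at least $j+3$, use the encoding of Altabaa et al. Map $\sigma\in\{a,b\}$ to $(q_j\cdots q_1\sigma)^j$, map $\square$ to a blank block of the same length, and append $q_j$. The answer is the last non-blank letter.
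- *Unbounded Dyck.* An $\ell$-bit string has even weight exactly when $(\sum_ix_i-j)^2-1\ge0$ for every odd $j\le\ell$. Expand each expression into $O(\ell^2)$ monomials of degree at most two, with coefficients $\pm1$. List its positive terms, then its negative terms, then the negations of all these terms in reverse order. Encode the values $1,0,-1$ by `((`, `()`, `))`. The concatenation over all odd $j$ has length $O(\ell^3)$. It is well bracketed exactly when the weight is even. So $\gamma_k=0$ for $k<\ell/2$.
- *Reachability.* For $1\le i\le\ell$ and $b\in\{0,1\}$, join $(i-1,b)$ to $(i,b\oplus x_i)$. The edge list has length $O(\ell\log\ell)$. With or without directions, $(0,0)$ reaches $(\ell,0)$ exactly when the parity is even.

Theorem 1(2) now gives the remaining entries of the table.
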